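\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Br}{{\rm Br}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf Beyond the Mean-Field Accuracy: Near-Tight Bounds on
Best-Response Evaluations in Large Scalar Games with Steep Best Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what it costs to improve on the $O(1/n)$ accuracy of the
mean-field approximation of a Nash equilibrium. Each of $n$ heterogeneous
agents chooses a number in $[0,1]$. Its best response is an $L$-Lipschitz
function of the average of the other actions, and is accessible only through
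evaluations. Neither contraction nor monotonicity is assumed. First, a
deterministic protocol is given which brings every agent within $\eps$ of its
best response. Up to polylogarithmic factors, each agent makes $1+1/(n\eps)$
evaluations, and it sends only polylogarithmically many bits to a processing
center. Next, it is shown that every randomized method needs
$\Omega(1+1/(n\eps))$ evaluations of some agent whenever
$n^{-2}\le\eps\le1/4$ and $L\ge n+(n\eps)^{-2}$. In this range, the number of
evaluations is therefore determined up to logarithmic factors. A polynomial
lower bound is also proved for concave $1$-Lipschitz utilities when the regret
must be polynomially smaller than $1/n$.
\end{abstract}

\section{INTRODUCTION}
In many large games, an agent is affected by the others only through the
average of their actions. The mean-field approximation ignores the influence
of each agent on this average, which reduces the search for an equilibrium to
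one scalar equation. The equation is solved with a few evaluations of each
best response, and the ignored influence leaves an error of order $1/n$ in a
population of $n$ agents.

It is natural to regard this error as a feature of the approximation, which a
better algorithm would remove at little cost. The interaction is
one-dimensional, and one-dimensional equations are solved by bisection in a
number of steps logarithmic in the accuracy. The current paper shows that this
expectation fails when best responses can be steep. For methods that evaluate
best responses, the cost turns from polylogarithmic to polynomial at the
accuracy $1/n$. The additional cost is computational, since the communication
can be kept polylogarithmic.

\subsection{Related work}
Nekouei, Alpcan and Nair \cite{NAN17} posed the problem of approximating the
equilibrium of such a game at a processing center with limited communication,
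computation and storage. They assumed contractive best responses, and obtained
the error $O(1/n)$ plus a quantization error.

Selten \cite{Sel70} expressed the action of an agent in terms of the total
action. When this relation is single-valued, the finite game itself reduces to
a scalar equation, see also \cite{SY77}. Novshek \cite{Nov85} treated
multi-valued relations arising from decreasing best responses. Efficient
algorithms under structural assumptions are known for Cournot oligopolies
\cite{ABHMS14} and Tullock contests \cite{He24}.

For general Lipschitz utilities, Kearns and Mansour \cite{KM02} computed
approximate equilibria whose error is of the order of the influence of one
agent. Babichenko \cite{Bab18} studied best-reply dynamics in this setting,
and \cite{CKRW15} treated vector aggregates. Goldberg and Turchetta
\cite{GT17} reached the corresponding accuracy in two-action Lipschitz
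anonymous games with $O(\log n)$ simultaneous queries to all agents. None of
these guarantees goes below the influence of one agent.

Lower bounds on the number of evaluations are known for fixed points in two or
more dimensions \cite{HPV89,CT07} and for unstructured $n$-agent games
\cite{Bab16}. They do not apply to a scalar average.

\subsection{Contributions}
This paper studies the game of \cite{NAN17} without the contraction
assumption. The best responses are $L$-Lipschitz, and the goal is a profile in
which each action is within $\eps$ of the best response to the others. Let
$\Lambda=\log(n(L+1)/\eps)$.

First, a deterministic protocol is constructed for all $n$, $L$ and $\eps$.
Each agent makes $O((1+\frac{1}{n\eps})\Lambda^2)$ evaluations and sends
$O(\Lambda^4)$ bits, and the center stores $O(\Lambda)$ bits. The protocol
uses Selten's change of variables, and it splits a curve at a peak as in the
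mountain climbing theorem \cite{Hom52,GPY89}. Its last step, which switches
the agents one at a time, is borrowed from \cite{KM02}.

Second, the number of evaluations is shown to be optimal up to the factor
$\Lambda^2$ when $n^{-2}\le\eps\le1/4$ and $L\ge n+(n\eps)^{-2}$. This lower
bound is the main result. It holds for randomized methods with unlimited
communication, even if only the average action is requested. As far as we
know, it is the first lower bound of polynomial order per agent for games with
a scalar average. Some steepness is necessary, because the classical reduction
needs only $O(\Lambda^2)$ evaluations per agent when $L\le n-1$.

Third, the lower bound is transferred to concave $1$-Lipschitz utilities. For
$0<\delta\le3$, regret $n^{-1-\delta}$ requires $\Omega(n^{\delta/3})$
evaluations of some agent, while regret $O(1/n)$ requires only $O(\log n)$.

The bounds are not shown to match outside the stated range. In particular,
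the number of evaluations for fixed $n\ge3$ and $\eps\to0$ is not determined
here.

Section \ref{Sec:SM} introduces the model, and Section \ref{Sec:EA}
reformulates the equilibrium conditions. Section \ref{Sec:PC} states the upper
and lower bounds, which Section \ref{Sec:EX} illustrates. Section
\ref{Sec:C} concludes. The proofs are in the appendices.

\section{System Model}\label{Sec:SM}
There are $n\ge2$ agents. Agent $i$ chooses $x_i\in[0,1]$ and receives the
utility $u_i(x_i,z_i)$, where
\[
z_i=\frac{1}{n-1}\sum_{j\ne i}x_j
\]
is its \emph{mean variable}. Its best response is
\[
\Br_i(z)=\arg\max_{0\le x\le1}u_i(x,z).
\]
Except in Corollary \ref{Cor:regret} and the discussion around it, the
following is assumed.
\begin{enumerate}
\item Each $\Br_i$ is single-valued.
\item Each $\Br_i$ is Lipschitz with a known constant $L$.
\end{enumerate}
The class of these games is denoted by $\mathcal G(n,L)$. Up to a rescaling of
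the action interval, the games of \cite{NAN17} belong to it, with
$\Br_i=\Br(\cdot,\alpha_i)$ and $L<1$.

\begin{definition}
Let $0<\eps\le1/4$. A profile $x\in[0,1]^n$ is an $\eps$-Nash equilibrium
($\eps$-NE) if $|x_i-\Br_i(z_i)|\le\eps$ for all $i$.
\end{definition}

An \emph{evaluation} of agent $i$ returns $\Br_i(z)$ at a chosen point $z$.
This is the only access to the game. In an \emph{exchange}, the processing
center broadcasts a message and each agent may reply.

\begin{definition}
$T(n,\eps,L)$ is the least integer $T$ for which some randomized algorithm
evaluates each agent at most $T$ times and, for every game in
$\mathcal G(n,L)$, finds an $\eps$-NE with probability at least $2/3$.
\end{definition}

Any iterative scheme in which each agent computes one best response per
iteration needs at least $T(n,\eps,L)$ iterations in the worst case. This is
true whatever signals, step sizes or memory the scheme uses.

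\begin{remark}
A slope $L$ with respect to the average is a slope $L/(n-1)$ with respect to
the sum of the other actions. Thus $L>n-1$ allows an agent to react to another
agent more than one for one. Such reactions are natural when utilities are
nearly linear in the agent's own action.
\end{remark}

\section{Equilibrium Analysis}\label{Sec:EA}
This section rewrites the equilibrium conditions in terms of the sums
$y_i=\sum_{j\ne i}x_j$, following \cite{Sel70}. Extend $\Br_i$ to $\R$ by
constants. Let $f_i(y)$ be the projection of $\Br_i(y/(n-1))$ onto
$[\eps/2,1-\eps/2]$, and put
\[
h_i(y)=y+f_i(y).
\]
Up to $\eps/2$, this is the total action when the others contribute $y$ and
agent $i$ responds optimally. The next lemma turns approximately equal values
of the $h_i$ into an equilibrium.

\begin{lemma}\label{Lem:round}
Let $s,y_1,\dots,y_n\in\R$ satisfy $|h_i(y_i)-s|\le\eps_1$ for all $i$ and
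\[
\Big|\sum_iy_i-(n-1)s\Big|\le(n-1)\eps_2,
\]
where $\eps_1+\eps_2\le\eps/2$. Put $S=\frac1{n-1}\sum_iy_i$. Then
$x_i=S-y_i$ is an $\eps$-NE.
\end{lemma}
\begin{proof}
See Appendix \ref{App:round}.
\end{proof}

The sum may thus be wrong by an amount of order $n\eps$. This tolerance is the
origin of the quantity $1/(n\eps)$ in our bounds. The next proposition records
the classical case, in which every $h_i$ is nondecreasing.

\begin{proposition}\label{Prop:easy}
If $L\le n-1$, then $T(n,\eps,L)=O(\Lambda^2)$.
\end{proposition}
\begin{proof}
See Appendix \ref{App:round}.
\end{proof}

For $L>n-1$, the equation $h_i(y)=s$ can have many solutions. One solution
must then be selected for each agent so that the sum is correct.

\section{Approximating the NE at the Processing Center}\label{Sec:PC}
\subsubsection{A Protocol for Arbitrary Lipschitz Best Responses}
The next theorem shows that the selection can be made with few evaluations,
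and with far fewer bits than a description of the best responses would take.

\begin{theorem}\label{Theo:upper}
There is a deterministic protocol which finds an $\eps$-NE of every game in
$\mathcal G(n,L)$ and in which each agent makes
\[
O\Big(\Big(1+\frac1{n\eps}\Big)\Lambda^2\Big)
\]
evaluations. It has $O(\Lambda^3)$ exchanges with messages of $O(\Lambda)$
bits. Reading the replies one at a time, the center stores $O(\Lambda)$ bits.
\end{theorem}
\begin{proof}
See Appendix \ref{App:upper}.
\end{proof}

By Theorem \ref{Theo:upper}, the accuracy $1/n$ costs $O(\Lambda^2)$
evaluations per agent without any contraction. Each further halving of the
error roughly doubles the bound.

\subsubsection{A Lower Bound for All Methods}
The next theorem shows that this doubling cannot be avoided.

\begin{theorem}\label{Theo:lower}
Let $k$ and $m$ be positive integers such that $m$ divides $k$ and
\[
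4k\le n,\quad 48km\le L-n+1,\quad 192\,m(n-1)\eps<1 .
\]
Suppose that, for every game in $\mathcal G(n,L)$, a randomized algorithm
outputs the average action of some $\eps$-NE with probability at least $2/3$.
Then, in the worst case, it makes more than $km/312$ evaluations of the agents
$1,\dots,k$ in total.
\end{theorem}
\begin{proof}
See Appendix \ref{App:lower}.
\end{proof}

Together, the two theorems determine the cost up to the factor $\Lambda^2$.
Below, $c$ and $C$ are positive absolute constants.

\begin{corollary}\label{Cor:tight}
If $n^{-2}\le\eps\le1/4$ and $L\ge n+(n\eps)^{-2}$, then
\[
c\Big(1+\frac1{n\eps}\Big)\le T(n,\eps,L)\le
C\Big(1+\frac1{n\eps}\Big)\Lambda^2 .
\]
If moreover $L\ge n+1/\eps$, then the least possible worst-case total number
of evaluations lies between $c(n+1/\eps)$ and $C(n+1/\eps)\Lambda^2$.
\end{corollary}
\begin{proof}
See Appendix \ref{App:cor}.
\end{proof}

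\subsubsection{Lipschitz Utilities}
The literature on large games usually bounds the slopes of the utilities and
measures the error by the \emph{regret}
\[
\max_i\Big(\max_{0\le x\le1}u_i(x,z_i)-u_i(x_i,z_i)\Big).
\]
In this setting, an evaluation is allowed to return the whole function
$u_i(\cdot,z)$ at a chosen $z$.

\begin{corollary}\label{Cor:regret}
Let $\eps\le1/4$, and consider the games whose utilities are concave in $x$
and $1$-Lipschitz in each argument. An algorithm which, for every such game,
finds a pure profile of regret at most $\eps$ with probability at least $2/3$
makes at least $c\min\{n,(n\eps)^{-1/3}\}$ evaluations of some agent in the
worst case.
\end{corollary}
\begin{proof}
See Appendix \ref{App:cor}.
\end{proof}

In contrast, the argument of \cite{KM02,GT17} gives regret $O(1/n)$ with
$O(\log n)$ evaluations per agent. Select a best response at each point, and
bisect on the sign of $\frac1n\sum_i\Br_i(z)-z$ down to an interval of length
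$1/n$. Then switch the agents one at a time between their responses to the two
ends. Some intermediate profile has its average within $O(1/n)$ of the
interval, and so has regret $O(1/n)$. By Corollary \ref{Cor:regret}, no
method with polylogarithmically many evaluations per agent guarantees a better
power of $n$. The exponent $1/3$ is not claimed to be optimal.

\section{An Illustrative Example}\label{Sec:EX}
The table lists four instances of the above results. The symbol
$\tilde\Theta$ hides a factor $O(\log^2n)$. In each row, $O(\log^4n)$ bits per
agent suffice.
\begin{center}
\begin{tabular}{ccc}
\hline
$L$ & $\eps$ & $T(n,\eps,L)$\\
\hline
$n-1$ & $n^{-2}$ & $O(\log^2n)$\\
$2n^2$ & $n^{-1}$ & $O(\log^2n)$\\
$2n$ & $n^{-3/2}$ & $\tilde\Theta(\sqrt n)$\\
$2n^2$ & $n^{-2}$ & $\tilde\Theta(n)$\\
\hline
\end{tabular}
\end{center}

In the games behind the last two rows, each $h_i$ is increasing except for at
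most one spike, which lies in one of $m$ known intervals. At every level $s$
below the tops of the spikes, the smallest solutions of $h_i(y)=s$ have a sum
that is too small. Moving any one agent past its spike makes the sum too
large. So no equilibrium lies below the tops. If one spike is missing,
however, every equilibrium lies well below them. An algorithm must therefore
find a constant fraction of the spikes. An evaluation that misses a spike does
not reveal on which side it lies, so bisection is of no use.

\section{CONCLUSIONS}\label{Sec:C}
This paper determined, up to logarithmic factors, the number of best-response
evaluations needed for an error between $n^{-2}$ and $n^{-1}$ in scalar games
with sufficiently steep best responses. The number is $1/(n\eps)$ per agent,
and it is attained with polylogarithmic communication per agent and
polylogarithmic storage at the center. For $\eps<n^{-2}$ and $L\ge n+n^2$, the
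results only place $T(n,\eps,L)$ between $\Omega(n)$ and
$O(\Lambda^2/(n\eps))$. Whether a number of evaluations polynomial in $n$ and
$\Lambda$ always suffices is left open.

\appendices
\section{Proofs of Lemma \ref{Lem:round} and Proposition \ref{Prop:easy}}
\label{App:round}
In Lemma \ref{Lem:round}, we have $\sum_ix_i=nS-(n-1)S=S$, so
$\sum_{j\ne i}x_j=y_i$. Since $|S-s|\le\eps_2$,
\[
|x_i-f_i(y_i)|=|S-h_i(y_i)|\le\eps/2 .
\]
Hence $x_i\in[0,1]$ and $|x_i-\Br_i(z_i)|\le\eps$.

For Proposition \ref{Prop:easy}, decrease $\eps$ so that $\eps\le1/n$, and put
$\eta=\eps/4$. For a level $s\in[-1,n+1]$, bisection gives each agent a point
$y_i(s)$ with $|h_i(y_i(s))-s|\le\eta$ in $O(\Lambda)$ evaluations. The number
$\sum_iy_i(s)-(n-1)s$ is within $n\eta\le1/4$ of $s-\sum_if_i(y_i(s))$. It is
therefore negative at $s=-1$ and positive at $s=n+1$. After $O(\Lambda)$
bisection steps on $s$, it changes sign between two levels at most $\eta$
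apart. A convex combination of the two tuples $(s,y_1,\dots,y_n)$ satisfies
$\sum_iy_i=(n-1)s$. As $h_i$ is nondecreasing, this combination also satisfies
$|h_i(y_i)-s|\le2\eta$. Lemma \ref{Lem:round} completes the proof.

\section{Proof of Theorem \ref{Theo:upper}}\label{App:upper}
We may assume $\eps\le1/n$. Choose powers of two $\eta$ and $w$ with
\[
\frac{\eps}{32}<\eta\le\frac{\eps}{16},\qquad
\frac{(n-1)\eps}{64}<w\le\frac{(n-1)\eps}{32}.
\]
The multiples of $w$ divide $[-3,n+2]$ into closed \emph{cells}. Give the
pairs (agent, grid point) distinct labels in $\{0,\dots,N-1\}$, where
$N=O(n/\eps)$ is a power of two, and put $\tau=\eta/N$. At a grid point $t$,
let
\[
g_i(t)=\eta\lfloor h_i(t)/\eta\rfloor+\tau\cdot{\rm label}(i,t),
\]
and interpolate linearly between grid points. These \emph{vertex values} are
distinct multiples of $\tau$, also across agents. Each is within $\eta$ of the
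corresponding value of $h_i$.

For every $t$, fix a point $Y_i(t)$ in the cell of $t$ such that
\begin{equation}\label{Eq:Y}
|h_i(Y_i(t))-g_i(t)|\le2\eta .
\end{equation}
At a grid point, take $Y_i(t)=t$. Otherwise, $g_i(t)$ is within $\eta$ of a
number between the values of $h_i$ at the ends of the cell. A fixed bisection
procedure then finds $Y_i(t)$ in $O(\Lambda)$ evaluations, as a dyadic number
of $O(\Lambda)$ bits. Since $g_i$ is strictly monotone on each cell,
\begin{equation}\label{Eq:order}
t<t',\ g_i(t)=g_i(t')\ \Longrightarrow\ Y_i(t)\le Y_i(t').
\end{equation}

The functions $g_i$ are computed only where needed. Because
$-\eta\le g_i(t)-t\le1+\eta$, all solutions of $g_i(t)=v$ lie in $[v-2,v+1]$.
To \emph{inspect} the level $v$, agent $i$ computes $g_i$ on this interval and
$Y_i$ at these solutions. This takes $O(\Lambda/w)$ evaluations.

A \emph{tuple at level $v$} is a vector $t$ with $g_i(t_i)=v$ for all $i$. Put
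\[
E(t)=\sum_iY_i(t_i)-(n-1)v .
\]
The tuple is \emph{low} if $E(t)<0$, and \emph{high} otherwise.

Consider levels $a<b$ and one interval for each agent, such that $g_i=a$ at
one end (the \emph{foot}), $g_i=b$ at the other end (the \emph{head}), and
$a<g_i<b$ inside. An agent is \emph{reversed} if its foot is the right end.
These data form a \emph{frame} if one of the following holds.
\begin{itemize}
\item[(A)] No agent is reversed, the tuple of feet is low, and the tuple of
heads is high.
\item[(B)] Exactly one agent is reversed, the tuple of feet is high, and the
tuple of heads is low.
\end{itemize}

\begin{lemma}\label{Lem:half}
Let a frame have levels $a<b$, and let $v\in(a,b)$ be an odd multiple of
$\tau/2$. A frame with both levels in $[a,v]$ or both in $[v,b]$ can be found
with $O(\Lambda^2)$ exchanges, in which each agent inspects at most two
levels. Each new level is $a$, $b$, $v$ or a vertex value.
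\end{lemma}
\begin{proof}
See Appendix \ref{App:half}.
\end{proof}

By \eqref{Eq:Y}, $E(t)$ is within $2n\eta\le1/8$ of $v-\sum_if_i(Y_i(t_i))$.
So all tuples at level $-1$ are low, and all tuples at level $n+1$ are high.
Take as head the first point with $g_i=n+1$, and as foot the last earlier
point with $g_i=-1$. This is a frame of type (A).

While $b-a>2\tau$, apply Lemma \ref{Lem:half} with $v$ as close as possible to
$(a+b)/2$. Each application multiplies $b-a$ by at most $3/4$, so there are
$O(\Lambda)$ of them.

At the end, $(a,b)$ contains at most two vertex values. Each interval then
lies in at most three cells, so the values of $Y_i$ at its foot and head
differ by at most $3w$. Switch the agents one at a time from the foot value to
the head value. One of the two end tuples is low and the other is high. Hence
some vector $y$ in this sequence satisfies
\[
\Big|\sum_iy_i-(n-1)a\Big|\le3w+2(n-1)\tau .
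\]
By \eqref{Eq:Y}, it also satisfies $|h_i(y_i)-a|\le2\eta+2\tau$. Since
$\tau\le\eta/2$,
\[
2\eta+4\tau+\frac{3w}{n-1}\le\frac\eps4+\frac{3\eps}{32}<\frac\eps2 .
\]
The center broadcasts $S$ and the number of switched agents, and Lemma
\ref{Lem:round} gives an $\eps$-NE.

Each agent inspects $O(\Lambda)$ levels, which takes $O(\Lambda^2/w)$
evaluations. Every message consists of $O(1)$ indices, levels or values of
$Y_i$, or sums and differences of these. The center keeps only $O(1)$ such
numbers, running sums and running minima. This proves the theorem.

\section{Proof of Lemma \ref{Lem:half}}\label{App:half}
A \emph{crossing} of agent $i$ is a point of its interval with $g_i=v$. As $v$
is not a vertex value, $g_i-v$ changes sign at each crossing. Between
consecutive crossings lies a \emph{hill}, where $g_i>v$, or a \emph{valley},
where $g_i<v$.

\subsection{The extreme crossings}
Let $F$ be the tuple of crossings nearest to the feet, and $G$ the tuple of
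crossings nearest to the heads. If one of $F$ and the tuple of feet is low and
the other is high, cutting the intervals at $F$ gives a frame with levels
$a,v$. The same holds for $G$ and the heads, with levels $v,b$. Assume that
neither case occurs.

In type (A), this means that the tuple of leftmost crossings is low and the
tuple of rightmost crossings is high. In type (B), $F$ is high and $G$ is low.
In $F$, the reversed agent is rightmost and all others are leftmost. In $G$,
it is the other way round. By \eqref{Eq:order}, we obtain:
\begin{itemize}
\item[$(*)$] A tuple of crossings is low if the reversed agent is at its
leftmost crossing, and high if it is at its rightmost crossing.
\end{itemize}
So in both types the leftmost tuple is low and the rightmost tuple is high.

\subsection{Opening the valleys}
For a multiple $d$ of $\tau$, call a valley \emph{open} if its minimum is at
most $d$. The open valleys split the crossings of each agent into consecutive
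\emph{blocks}. A block with first crossing $l$ and last crossing $r$ has
\emph{width} $Y_i(r)-Y_i(l)$, except that the last block of an agent is given
infinite width.

A \emph{state} consists of $d$ and one block for each agent. Its
\emph{deficit} is $e=-E(l_1,\dots,l_n)$, where $l_i$ is the first crossing of
the block of agent $i$. The state is \emph{admissible} if $e>0$ and every
chosen block has width at least $e$. When no valley is open, there is only one
choice of blocks, and it is admissible.

Consider an admissible state, and increase $d$ by $\tau$. At most one valley
opens. If it is not inside a chosen block, the state remains admissible.
Otherwise it lies between consecutive crossings $p<p'$ in the block of some
agent $j$. Put
\[
\xi=Y_j(p)-Y_j(l_j),\qquad \xi'=Y_j(p')-Y_j(l_j),
\]
so that $0\le\xi\le\xi'$. The \emph{exact update} is as follows.
\begin{enumerate}
\item If $\xi\ge e$, keep the left part of the block. The state is admissible.
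\item If $\xi'<e$, take the right part. The deficit and the width of this
block both decrease by $\xi'$, so the state is admissible.
\item If $\xi<e\le\xi'$, \emph{stop}. Replacing $l_j$ by $p$ gives a low
tuple, and replacing it by $p'$ gives a high tuple.
\end{enumerate}

Performing all updates in turn would be too slow. Instead, the protocol works
in phases. A phase starts from an admissible state with threshold $d_0$ and
deficit $e_0$, both of which are broadcast. Each agent then applies a
\emph{private rule}. Whenever a valley opens in its current block, it keeps
the left part if $\xi\ge e_0/2$, and takes the right part otherwise. Without
further communication, this defines a state for every $d\ge d_0$, with deficit
at most $e_0$.

Call $d$ \emph{good} if this state is admissible and its deficit exceeds
$e_0/2$. Goodness is tested in one exchange, from a sum and a minimum. The
value $d_0$ is good. If the largest multiple of $\tau$ below $v$ is good, we
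have an admissible state with all valleys open. Otherwise, $O(\Lambda)$
bisection steps find a good $d$ for which $d+\tau$ is not good. This does not
require goodness to be monotone in $d$.

At $d+\tau$ a valley opens in a chosen block, since otherwise $d+\tau$ would
be good. Apply the exact update to the state at $d$, whose deficit satisfies
$e_0/2<e\le e_0$. We claim that it stops or yields a deficit of at most
$e_0/2$.

Suppose that $\xi\ge e_0/2$. Case 1 would agree with the private rule and make
$d+\tau$ good, so it does not occur. Case 2 gives the deficit
$e-\xi'\le e_0/2$.

Suppose that $\xi<e_0/2$. Then $\xi<e$, so case 1 does not occur. Case 2
agrees with the private rule and gives an admissible state. As $d+\tau$ is not
good, its deficit is at most $e_0/2$.

The deficit of an admissible state is a positive dyadic number of $O(\Lambda)$
bits. After $O(\Lambda)$ phases, we therefore reach either a stop or an
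admissible state with all valleys open.

\subsection{The new frame}
Suppose first that the update stops at the valley $(p,p')$ of agent $j$. Let
$o_j$ be its lowest point and $q=g_j(o_j)\in(a,v)$. Consider $i\ne j$. The
tuple with $p'$ is high, so by $(*)$, $l_i$ is not the leftmost crossing of a
reversed agent. Hence immediately to the left of $l_i$ lies either a valley
opened earlier or the part of the interval that descends to the foot. In both
cases $g_i$ falls below $q$ there. Let $o_i$ be the last point before $l_i$
with $g_i=q$, and give agent $i$ the interval $[o_i,l_i]$.

If the tuple $o$ is low, give agent $j$ the interval $[o_j,p']$, which yields
a frame of type (A). If $o$ is high, give it $[p,o_j]$, which yields a frame
of type (B). The levels are $q$ and $v$.

Suppose next that the state is admissible and all valleys are open. Then each
agent is of one of two kinds.
\begin{itemize}
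\item[(i)] Its block consists of the ends $l_i<r_i$ of a hill, and replacing
$l_i$ by $r_i$ makes the tuple high.
\item[(ii)] It is not reversed, and $l_i$ is its rightmost crossing.
\end{itemize}
For a block other than the last, (i) holds because the width is at least
$e>0$. The last block of an agent that is not reversed gives (ii). A reversed
agent has more than one crossing by $(*)$. Its last block thus consists of the
ends of a hill, and (i) follows from $(*)$.

Since $l$ is low and the rightmost tuple is high, some agent is of kind (i).
Among these, let $j$ have the lowest hill, with top $o_j$ and height
$q\in(v,b)$. For $i\ne j$, the function $g_i$ reaches $q$ to the right of
$l_i$ before any return to $v$. Let $o_i$ be the first such point, and give
agent $i$ the interval $[l_i,o_i]$.

If $o$ is high, the interval $[l_j,o_j]$ completes a frame of type (A). If $o$
is low, the interval $[o_j,r_j]$ completes a frame of type (B). The levels are
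$v$ and $q$. In every case, only the levels $v$ and $q$ have been inspected.

\section{Proof of Theorem \ref{Theo:lower}}\label{App:lower}
\subsection{The games}
The notation of this appendix is independent of that of the protocol. Put
\[
H=\frac{k}{2n},\quad w=\frac1{96m},\quad
\rho=\frac wH=\frac{n}{48km},\quad s_j=\frac{jH}{2m}.
\]
The assumption on $\eps$ gives
\begin{equation}\label{Eq:small}
(n-1)\eps<w/2,\qquad 2\eps<s_1,\qquad \eps<H/8 .
\end{equation}

We construct continuous functions $h_i:\R\to\R$ with $|h_i(y)-y|\le1/2$, and
define
\[
\Br_i(z)=\tfrac12+h_i(y)-y,\quad y=(n-1)z-\tfrac{n-1-w}{2}.
\]
These are the best responses for $u_i(x,z)=-(x-\Br_i(z))^2$. Given a profile
$x$, put
\[
s=\sum_ix_i-\frac{n-w}2,\qquad y_i=s+\frac12-x_i .
\]
Then $y_i$ is the value of $y$ corresponding to $z_i$, and
$\Br_i(z_i)-x_i=h_i(y_i)-s$. So every $\eps$-NE satisfies
\begin{equation}\label{Eq:NE}
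|h_i(y_i)-s|\le\eps\ \ \forall i,\qquad \sum_iy_i=(n-1)s+\frac w2 .
\end{equation}

Each agent $i\le k$ receives a type $\alpha_i\in\{1,\dots,m\}$, and each type
is used $k/m$ times. The number $K(v)$ of these agents with $s_{\alpha_i}<v$
does not depend on the assignment. Let $\phi$ and $\psi$ be continuous and
piecewise linear, with $\phi(0)=\psi(0)=0$ and with slope $1$ outside $[0,H]$.
On $[0,H]$, their slopes are
\begin{equation}\label{Eq:phi}
\phi'(v)=\frac{n/2+k-1-\rho K(v)}{2k-K(v)},\qquad \psi'(v)=\frac12 .
\end{equation}
Since $K(v)\le k\le n/4$ and $\rho k\le n/48$,
\begin{equation}\label{Eq:speed}
\frac n{8k}\le\phi'\le\frac nk\ \text{ on }[0,H],\qquad \phi(H)\le\frac12 .
\end{equation}
In particular, $\phi(s_{j+1})-\phi(s_j)\ge\frac1{32m}=3w$ for $j\le m$. The
intervals
\[
J_j=(\phi(s_j),\,\phi(s_j)+3w),\qquad 1\le j\le m,
\]
are therefore disjoint and contained in $[0,\phi(H)]$.

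Let $h_i=\psi^{-1}$ for $i>2k$, and $h_i=\phi^{-1}$ for $k<i\le2k$. For an
agent $i\le k$ of type $j$, let $h_i=\phi^{-1}$ outside $J_j$. On $J_j$, let
$h_i$ be the maximum of $\phi^{-1}$ and the following \emph{spike}. The spike
starts at height $s_j$, rises with slope $1/\rho$ to the height $H$, stays
there for a length $w$, and then falls with slope $-1/\rho$. The rise takes a
length of at most $\rho H=w$. So the spike is nonpositive at the right end of
$J_j$, and $h_i$ is continuous.

For each $i$, the function $h_i(y)-y$ is constant on either side of an
interval on which both $y$ and $h_i(y)$ lie in $[0,1/2]$. Hence
$|h_i(y)-y|\le1/2$. Every slope of $h_i$ lies in $[0,2]$ or equals
$\pm1/\rho$. So $\Br_i$ is Lipschitz with constant
\[
(n-1)(1+1/\rho)\le n-1+48km\le L .
\]

Call this game \emph{complete}. Replacing $h_i$ by $\phi^{-1}$ for one agent
$i\le k$ gives the game \emph{broken at $i$}. All these games belong to
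$\mathcal G(n,L)$.

\subsection{Location of the equilibria}
\begin{lemma}\label{Lem:gap}
Every $\eps$-NE of a complete game has $s\ge H-\eps$. Every $\eps$-NE of a
broken game has $s<3H/4+\eps$.
\end{lemma}
\begin{proof}
In the complete game, let $l_i(v)=\min\{y:h_i(y)\ge v\}$. Then $l_i=\psi$ for
$i>2k$ and $l_i=\phi$ for $k<i\le2k$. By \eqref{Eq:speed}, $\rho<\phi'$ on
$[0,H]$. So an agent $i\le k$ of type $j$ has
\[
l_i(v)=\phi(s_j)+\rho(v-s_j)\quad\text{for }s_j\le v\le H,
\]
and $l_i(v)=\phi(v)$ for all other $v$. By \eqref{Eq:phi}, the slopes of the
$l_i$ on $[0,H]$ add up to
\[
\frac{n-2k}2+\rho K+(2k-K)\phi'=n-1 .
\]
Therefore
\begin{equation}\label{Eq:sum}
\sum_il_i(v)=(n-1)v\quad\text{for }0\le v\le H,
\end{equation}
while $\sum_il_i(v)=nv\le(n-1)v$ for $v\le0$.

Suppose that an $\eps$-NE of the complete game has $s+\eps<H$. If
$y_i\le l_i(s+\eps)$ for all $i$, then $\sum_iy_i\le(n-1)(s+\eps)$. This
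contradicts \eqref{Eq:small} and \eqref{Eq:NE}.

So some agent has $y_i>l_i(s+\eps)$, although $h_i(y_i)\le s+\eps<H$. This is
possible only if it has a spike and $y_i$ lies beyond the flat top. Then
\[
y_i\ge l_i(H)+w\ge l_i(s-\eps)+w .
\]
Moreover, $s+\eps\ge h_i(y_i)\ge s_1>2\eps$, so $s-\eps\in[0,H]$. Every other
agent $i'$ has $y_{i'}\ge l_{i'}(s-\eps)$. By \eqref{Eq:sum},
\begin{equation}\label{Eq:over}
\sum_iy_i\ge(n-1)(s-\eps)+w>(n-1)s+\frac w2 ,
\end{equation}
which again contradicts \eqref{Eq:NE}.

In the game broken at $i$, the function $l_i$ is replaced by $\phi$. Since
$s_{\alpha_i}\le H/2$, for $3H/4\le v\le H$ we have
\[
\phi(v)-l_i(v)\ge\frac H4\Big(\frac n{8k}-\frac n{48k}\Big)
=\frac5{384}>w .
\]
For these $v$, the smallest solutions of the equations $h_{i'}(y)=v$ in the
broken game thus add up to at least $(n-1)v+w$. The same holds for $v>H$,
because each of them exceeds its value at $H$ by at least $v-H$. If
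$s-\eps\ge3H/4$, we obtain \eqref{Eq:over} once more, which is impossible.
\end{proof}

By \eqref{Eq:small}, the two ranges in Lemma \ref{Lem:gap} are disjoint. The
average action determines $s$. Hence no output is correct for both a complete
game and a broken game.

\subsection{Counting the evaluations}
Suppose that the algorithm never makes more than $Q\le km/312$ evaluations of
the agents $1,\dots,k$. Draw the assignment of types uniformly among those
that use each type $k/m$ times, and run the algorithm on the complete game.
Agent $i\le k$ is \emph{discovered} when it is first evaluated at a point of
$J_{\alpha_i}$. Until then, its answers are those of $\phi^{-1}$. The answers
of the agents $i>k$ do not depend on the assignment.

Fix the random choices of the algorithm, and put $D=\lceil k/6\rceil$. Number
the evaluations of the agents $1,\dots,k$ in order. The indices of the first
$D$ discoveries determine the run up to the last of them. Indeed, a discovery
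reveals the type because the $J_j$ are disjoint, and every other answer is
known in advance. Each of the at most $\binom QD$ index sets thus specifies at
most one list of $D$ agents with their types. The random assignment agrees
with a given list with probability at most
\[
\Big(\frac km\Big)^D\frac{(k-D)!}{k!}\le\Big(\frac{\rm e}{m}\Big)^D,
\]
where we used $k!/(k-D)!\ge(k!)^{D/k}\ge(k/{\rm e})^D$. So $D$ or more
discoveries occur with probability at most
\[
\Big(\frac{{\rm e}^2Q}{Dm}\Big)^D\le\Big(\frac{{\rm e}^2}{52}\Big)^D<\frac16 .
\]
Consequently, an independent uniformly chosen agent $I\le k$ is discovered
with probability less than $\frac{D-1}k+\frac16<\frac13$.

If $I$ is not discovered, the run on the game broken at $I$ is identical to
the run on the complete game. At most one of the two outputs is then correct.
The two success probabilities therefore add up to less than $4/3$. This
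contradicts the assumption that each is at least $2/3$.

\section{Proofs of Corollaries \ref{Cor:tight} and \ref{Cor:regret}}
\label{App:cor}
\subsection{Proof of Corollary \ref{Cor:tight}}
The upper bounds follow from Theorem \ref{Theo:upper}. For the lower bounds,
consider the game in which all best responses equal $0$, and the game obtained
by changing one of them to $1$. They have no common $\eps$-NE. So in the first
game every agent is evaluated with probability at least $1/3$. This gives
$T\ge1$ and a total of at least $n/3$.

Put $m=\lfloor1/(200n\eps)\rfloor$. If $m=0$, these bounds suffice. Otherwise
$1/(400n\eps)\le m\le n/200$. Theorem \ref{Theo:lower} applies with $k=m$ and
gives $T>m/312$.

If $L\ge n+1/\eps$, let $k$ be the largest multiple of $m$ not exceeding
$n/4$. Then $k\ge n/8$ and $48km<1/\eps$. Theorem \ref{Theo:lower} gives a
total of more than $km/312=\Omega(1/\eps)$.

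\subsection{Proof of Corollary \ref{Cor:regret}}
Put $m=\lfloor\min\{n/4,(20000\,n\eps)^{-1/3}\}\rfloor$. The utilities $x$ and
$-x$ show that at least one evaluation is needed, so we may assume $m\ge1$.

Take the games of Appendix \ref{App:lower} with $4m$ agents and $k=m$. Write
their best responses as functions $f_i$ of the sum of the other actions. These
are defined on all of $\R$, and are Lipschitz with constant $1+12m\le13m$.
Define a game with $n$ agents by
\[
u_i(x,z)=-\frac{|x-f_i((n-1)z)|}{13mn}\quad\text{for }i\le4m,
\]
and $u_i(x,z)=-x$ for $i>4m$. These utilities are concave in $x$ and
$1$-Lipschitz in each argument. One value of $f_i$ determines the function
$u_i(\cdot,z)$.

Let a profile have regret at most $\eps$. The actions of the agents $i>4m$
then add up to at most $n\eps$. Each agent $i\le4m$ is within $13mn\eps$ of
its best response. Deleting the agents $i>4m$ changes that best response by at
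most $13mn\eps$. The first $4m$ actions thus form an $\eps'$-NE of the smaller
game, with $\eps'=26mn\eps$. Finally,
\[
192\,m(4m-1)\eps'<20000\,m^3n\eps\le1 .
\]
The argument of Appendix \ref{App:lower} now shows that some agent is
evaluated more than $m/312$ times.

\end{document}
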